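\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\vps}{\boldsymbol{\varepsilon}}
\newcommand{\prooflem}[1]{\medskip\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\bf\Large Minima and Maxima of Incomplete Stationary Samples without Mixing:\\[3pt]
a Sharp Bound and the Exceptional Observation Rates}
\end{center}
\begin{center}
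Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}: Hashorva and Weng found the joint limit law of the minima and maxima of complete and incomplete stationary samples under a mixing condition and an anti-clustering condition. We drop mixing and assume only that the minimum and maximum of the complete sample have the same joint limit as in the iid case. If observations are kept by independent coin tosses with rate $p$, the distribution function of the observed maximum is asymptotically at most $\sum_{k\ge1}kp^2(1-p)^{k-1}G^{1/k}$, where $G$ is the limit for the complete maximum; mixing would give $G^p$. For every observation scheme of limiting density $p$ that is independent of the data, some ergodic sequence attains this value, and sequences satisfying the anti-clustering condition come arbitrarily close to it. For coin tossing, the rates at which the Hashorva--Weng law holds form either a finite set or all of $(0,1]$. The rates at which maxima and minima are asymptotically independent form either a summable set or all of $(0,1]$. Every finite, respectively summable, set containing $1$ occurs, even under anti-clustering.

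\medskip
\noindent{\bf Key words}: Incomplete sample; maxima and minima; extremal index; thinning; Blaschke condition.

\section{Introduction}

Let $X=\{X_n,n\ge1\}$ be a strictly stationary sequence with marginal distribution function $F$, and let $M_n$ and $m_n$ be the largest and the smallest of $X_1,\ldots,X_n$. We assume throughout that there are levels with
\begin{equation}\label{levels}
n\bigl(1-F(u_n(x))\bigr)\to x,\qquad nF(v_n(y))\to y,\qquad x,y>0,
\end{equation}
and we put $u_n(0)=\infty$, $v_n(0)=-\infty$. This covers every $F$ that lies in a max- and a min-domain of attraction; in our parametrisation the classical limit $G$ of the maximum becomes $e^{-x}$. Under a mixing condition $D$ and an anti-clustering condition $D'$, Davis \cite{Davis} proved that, as for iid variables,
\begin{equation}\label{davis}
\lim_{n\to\infty}\pk{v_n(y)<m_n,\ M_n\le u_n(x)}=e^{-x-y},\qquad x,y\ge0.
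\end{equation}

In an incomplete sample, $X_i$ is recorded only if $\varepsilon_i=1$. Here $\vps=\{\varepsilon_n,n\ge1\}$ is a sequence of indicators, always taken independent of $X$, such that
\begin{equation}\label{density}
\frac{S_n}{n}\to\cP\quad\text{in probability},\qquad S_n=\varepsilon_1+\cdots+\varepsilon_n,
\end{equation}
for some random variable $\cP$. Let $M_n(\vps)$ and $m_n(\vps)$ be the extremes of the recorded values, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. For $0\le x_1\le x_2$ and $0\le y_1\le y_2$ set
\[
P_n(x_1,y_1;x_2,y_2)=\pk{v_n(y_1)<m_n,\ M_n\le u_n(x_1),\ v_n(y_2)<m_n(\vps),\ M_n(\vps)\le u_n(x_2)}.
\]
The joint limit of the two maxima is due to Mladenovi\'c and Piterbarg \cite{MP} for constant $\cP$ and to Krajka \cite{Krajka} for random $\cP$. Minima were included in \cite{PWN} and, for random $\cP$, by Hashorva and Weng \cite{HW}, who obtained
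\begin{equation}\label{HW}
\lim_{n\to\infty}P_n(x_1,y_1;x_2,y_2)=\E\exp\bigl(-\cP(x_2+y_2)-(1-\cP)(x_1+y_1)\bigr).
\end{equation}
In particular, maxima and minima are asymptotically independent when $\cP$ is constant. The hypotheses of \cite{HW} are $D'$ and a form of $D$ that involves two pairs of levels and two separated, but otherwise arbitrary, sets of indices.

The later results known to us also rely on such a condition or on a particular model; see \cite{FTY} for Gaussian sequences and further references. Other limits are known to arise when the extremes of the complete sample form clusters, see e.g.\ \cite{GMS}. For complete maxima, by contrast, it is well understood how little mixing is needed: the exact requirement involves only two adjacent intervals of indices, see \cite{OBrien} and \cite[Theorem 2.3]{DJL}. One may therefore hope that $D$ can be replaced in \cite{HW} by its consequence \eqref{davis}, at least in the presence of $D'$.

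We show that it cannot, and we measure the failure in two ways. First, we find the best stochastic lower bound on $M_n(\vps)$ that \eqref{davis} provides under coin tossing, and show that no other observation scheme has a better guarantee. Second, under \eqref{davis} we describe all possible sets of coin-tossing rates at which \eqref{HW} holds, and all possible sets of rates at which maxima and minima are asymptotically independent. The two answers are different.

Section 2 states the results and illustrates them for normal margins. Section 3 contains three lemmas and the proofs.

\section{Main Results}

Write $A_i(x,y)=\{X_i>u_n(x)\}\cup\{X_i\le v_n(y)\}$, and let $N_n(x,y)$ be the number of $i\le n$ for which $A_i(x,y)$ occurs.

\medskip\noindent{\bf Definition} (Condition $D'$ of \cite{Davis}). The sequence $X$ satisfies $D'$ if, for all $x,y\ge 0$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\ n\sum_{j=1}^{\lfloor n/k\rfloor}\pk{A_1(x,y)\cap A_{j+1}(x,y)}=0 .
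\]

\noindent{\bf Definition}. We call $X$ an \emph{iid factor} if $X_n=\psi(\{Y_{n+i}\}_{i\in\Z})$ for an iid sequence $\{Y_i\}$ and a measurable $\psi$. We say that $\vps$ is \emph{coin tossing with rate $\cP$} if, given $\cP$, the $\varepsilon_i$ are iid with mean $\cP$.

\medskip
An iid factor is stationary and ergodic. In the statements below $F$ is any distribution function satisfying \eqref{levels}. Put $\Psi_0\equiv1$ and
\[
\Psi_p(x)=\sum_{k=1}^\infty kp^2(1-p)^{k-1}e^{-x/k},\qquad 0<p\le1 .
\]

\begin{theo}\label{th1}
(i) If $X$ satisfies \eqref{davis} and $\vps$ is coin tossing with rate $\cP$, then for all $x,y\ge0$
\begin{equation}\label{bound}
\limsup_{n\to\infty}\pk{M_n(\vps)\le u_n(x)}\le\E\Psi_\cP(x),\qquad
\limsup_{n\to\infty}\pk{m_n(\vps)>v_n(y)}\le\E\Psi_\cP(y).
\end{equation}
(ii) For every $\vps$ satisfying \eqref{density} there is an iid factor $X$ with marginal $F$ that satisfies \eqref{davis} and
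\begin{equation}\label{attain}
\lim_{n\to\infty}\pk{v_n(y)<m_n(\vps),\ M_n(\vps)\le u_n(x)}=\E\{\Psi_\cP(x)\Psi_\cP(y)\},\qquad x,y\ge0 .
\end{equation}
In particular, both bounds in \eqref{bound} are attained at all levels simultaneously.

\noindent(iii) For every $\vps$ satisfying \eqref{density} and every $\eta>0$ there is an iid factor $X$ with marginal $F$ that satisfies \eqref{davis} and $D'$, for which the limit in \eqref{attain} exists and is within $\eta$ of the right-hand side for all $x,y\ge0$.
\end{theo}

Next consider coin tossing with a constant rate $p\in(0,1]$. Let $\cL(X)$ be the set of $p$ for which \eqref{HW} holds at all levels. Let $\cI(X)$ be the set of $p$ for which $(M_n(\vps),M_n)$ and $(m_n(\vps),m_n)$ are asymptotically independent, meaning that at all levels
\begin{equation}\label{indep}
P_n(x_1,y_1;x_2,y_2)-P_n(x_1,0;x_2,0)\,P_n(0,y_1;0,y_2)\to0 .
\end{equation}
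Clearly $\cL(X)\subset\cI(X)$, and \eqref{davis} says that $1\in\cL(X)$.

\begin{theo}\label{th2}
(i) For every stationary $X$, either $\cL(X)=(0,1]$ or $\cL(X)$ is finite.

\noindent(ii) For every finite $T\subset(0,1]$ with $1\in T$ there is an iid factor $X$ with marginal $F$ that satisfies \eqref{davis}, $D'$ and $\cL(X)=\cI(X)=T$. It can be chosen so that, for coin tossing with any rate $p$, \eqref{HW} holds for the maxima alone ($y_2=0$) and for the minima alone ($x_2=0$).
\end{theo}

\begin{theo}\label{th3}
(i) For every stationary $X$, either $\cI(X)=(0,1]$ or $\sum_{p\in\cI(X)}p<\infty$.

\noindent(ii) For every $T\subset(0,1]$ with $1\in T$ and $\sum_{p\in T}p<\infty$ there is an iid factor $X$ with marginal $F$ that satisfies \eqref{davis}, $D'$ and $\cI(X)=T$. It can be chosen so that, for $p\notin T$, already $M_n(\vps)$ and $m_n(\vps)$ are asymptotically dependent.
\end{theo}

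\noindent{\bf Remarks}: a) We have $\Psi_p(x)=\E e^{-x/K_p}$, where $\pk{K_p=k}=kp^2(1-p)^{k-1}$. As $\E\{1/K_p\}=p$, Jensen's inequality gives $\Psi_p(x)>e^{-px}$ for $0<p<1$ and $x>0$. By Theorem \ref{th1}(iii), there is thus no observation scheme with $\pk{0<\cP<1}>0$ for which \eqref{davis} and $D'$ imply \eqref{HW}.

b) By Theorem \ref{th1}(i) and (ii), coin tossing is a minimax design. Among all schemes with a given law of $\cP$, it minimises the worst-case limiting probability, over sequences satisfying \eqref{davis}, of recording no exceedance of $u_n(x)$.

c) Non-constant rates always produce dependence, with or without mixing. Under \eqref{davis} and coin tossing, the probability that both $M_n(\vps)>u_n(x)$ and $m_n(\vps)\le v_n(x)$ is at least $(1-e^{-x})^2\E\{\cP^2\}+o(1)$. Each of the two events has probability at most $x\E\cP+o(1)$. If $\cP$ has positive variance, this excludes factorisation for small $x$.

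d) Our sharpness claims concern the two one-sided bounds \eqref{bound}. We do not determine the best bounds in the opposite direction, or the best bound for the two-sided probability in \eqref{attain}.

\medskip\noindent{\bf Example}. Let $F$ be standard normal, with the usual norming constants $a_n,b_n$, and let $\cP=p\in(0,1)$. For a Gaussian sequence satisfying Berman's condition, \eqref{HW} shows that $(M_n(\vps)-b_n)/a_n$ converges in law to $Y+\ln p$, with $Y$ standard Gumbel. Theorem \ref{th1}(ii) gives a sequence with normal margins and the same joint limit for $(m_n,M_n)$, for which the limit is $Y-\ln K_p$, with $K_p$ independent of $Y$. For $p=1/2$, the limit of $\pk{M_n(\vps)\le u_n(10)}$ rises from about $0.007$ to about $0.056$. By Theorem \ref{th3}, maxima and minima can be asymptotically independent at exactly the rates $1,\frac14,\frac19,\ldots$, whereas independence at the rates $1,\frac12,\frac13,\ldots$ forces it at every rate.

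\section{Further Results and Proofs}

Write $[N]_2=N(N-1)$, $q=1-p$ and $0^0=1$. We first design the limiting point process of extremes and then build a sequence with that limit. A point $(t,h)$ of the plane has \emph{time} $t$ and \emph{height} $h$. Call a point process \emph{invariant} if a.s.\ no two of its points have the same time and its law is preserved by all maps
\begin{equation}\label{group}
(t,h)\mapsto(at+b,h/a),\qquad a>0,\ b\in\R .
\end{equation}
These symmetries of limits of extremes appear in Mori \cite{Mori}. A \emph{model} is an invariant process $\xi$ on $\R\times(\R\setminus\{0\})$ whose mean measure is Lebesgue measure. Put $R(x,y)=(0,1]\times[-y,x]$. We call $\xi$ \emph{square integrable} if $\E\xi(R(1,1))^2<\infty$.

\begin{lem}\label{lem1}
Let $\xi$ be a model and let $\vps$ satisfy \eqref{density}. There is an iid factor $X$ with marginal $F$ such that, for the indicators $\vps$ and also for coin tossing with any rate,
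\begin{equation}\label{real}
P_n(x_1,y_1;x_2,y_2)\to\E\left\{(1-\cP)^{\xi(R(x_2,y_2))};\ \xi(R(x_1,y_1))=0\right\},
\end{equation}
where $\cP$ is the limiting density of the indicators used and is independent of $\xi$. If $\xi$ is square integrable, then $X$ satisfies $D'$.
\end{lem}

\prooflem{lem1}
\emph{Step 1: patching copies of $\xi$.} We use a version of Matheron's dead leaves tessellation, see \cite{BGR}. Let $\Pi$ be a Poisson process of triples $(b,v,\tau)\in\R\times(0,\infty)^2$ with intensity $e^{-3v}\,db\,dv\,d\tau$. Each triple defines a \emph{leaf}
\[
(b,b+e^{3v}]\times\{h:\ v\le-\ln|h|\le2v\},
\]
which arrives at epoch $\tau$ and carries an independent copy of $\xi$, shifted in time by $b$. In the strip $\R\times\{0<|h|<1\}$, compact sets are met by leaves at a finite rate, and small neighbourhoods are covered at a positive rate. Hence a.s.\ every point of the strip has a first leaf containing it, to which we assign it. Let $\zeta$ consist of those points of each copy that lie in the region assigned to its leaf.

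Given $\Pi$, the shifted copies are iid with the law of $\xi$. So $\zeta$ is stationary in time and has Lebesgue mean measure on the strip. Since $N\mapsto[N]_2$ is superadditive, separating pairs within one region from pairs in different regions gives
\begin{equation}\label{second}
\E[\zeta(B)]_2\le\E[\xi(B)]_2+|B|^2
\end{equation}
for Borel sets $B$.

Fix $K\ge1$. Leaves meeting, respectively containing, the set $[-n,n]\times\{1/(Kn)\le|h|\le K/n\}$ arrive for large $n$ at the rates
\[
\int_{\frac12\ln(n/K)}^{\ln(Kn)}(1+2ne^{-3v})\,dv,\qquad
\int_{\frac12\ln(Kn)}^{\ln(n/K)}(1-2ne^{-3v})\,dv .
\]
Both equal $\frac12\ln n+O(1)$. With probability tending to one, the first leaf to meet this set therefore contains it. The expected number of points with $|t|\le n$ and $|h|<1/(Kn)$ is $4/K$, and $K$ is arbitrary. By invariance, $\{(t/n,nh):(t,h)\in\zeta\}$ converges to $\xi$ in total variation on every set $[-1,1]\times[-K,K]$.

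\emph{Step 2: displacing the points.} Put $\Delta_n=\max_{i\le n}|S_i-i\cP|$. The increments of $S_i-i\cP$ are bounded by one and $\E|S_i-i\cP|=o(i)$, so $\E\Delta_n=o(n)$. Set
\[
\delta_j=\sup_{n\ge2^j}\frac{1+\E\Delta_n}{n}\downarrow0,\qquad r_j=2^j\sqrt{\delta_j},\qquad j\ge0 .
\]
Move each point $(t,h)$ of $\zeta$ with height in the band $H_j=\{2^{-j-1}\le|h|<2^{-j}\}$ to $(t+Ur_j,h)$, using independent uniform variables $U$ on $(0,1)$. Call $\lceil t+Ur_j\rceil$ its \emph{index}. The resulting process $\zeta'$ has the same mean measure as $\zeta$.

Let $B_n=(0,n]\times[-K/n,K/n]$ with $K\ge1$. Writing $r(h)=r_j$ on $H_j$, we have $r(h)=o(1/|h|)$ as $h\to0$. The expected numbers of points that leave and that enter $B_n$ are equal, and are at most $\int_{-K}^K\min(1,r(h/n)/n)\,dh\to0$. Similarly, the maximum of $r(h)/n$ over the points in $B_n$ tends to zero in probability. The points of $\xi$ have distinct times, so by Step 1 the points in $B_n$ have distinct indices with probability tending to one.

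Label each point of $\zeta$ in $B_n$ by the value of $\vps$ at its index. Given $\zeta$, $\vps$ and $\cP$, the labels are independent. If $r_j\le n$, the success probability $r_j^{-1}\int_t^{t+r_j}\varepsilon_{\lceil s\rceil}\,ds$ differs from $\cP$ by at most $2\Delta_{2n}/r_j$. Every band that meets $B_n$ has $2^j\ge n/(2K)$, so
\[
\frac{\E\Delta_{2n}}{r_j}\le\frac{\max(2n,2^j)\,\delta_j}{r_j}\le4K\sqrt{\delta_j}\to0
\]
uniformly over these bands. Thus the labelled heights of $\zeta'$ in $B_n$, multiplied by $n$, converge in total variation to the heights of $\xi$ in $R(K,K)$, labelled by coin tossing with rate $\cP$. For coin-tossing indicators the same conclusion follows directly from the distinctness of the indices.

\emph{Step 3: the sequence.} Among the finitely many points of $\zeta'$ with index $i$, take the height $h$ of least modulus (the positive one in case of a tie) and put $W_i=1/h$. If there is no such point, let $W_i$ be an independent uniform variable on $(-1,1)$. The distribution function $F_W$ of $W_i$ is continuous, so $X_i=F^{\leftarrow}(F_W(W_i))$ has distribution function $F$. The sequence $X$ is an iid factor: as $i$th input take the part of $\Pi$ with $i-1<b\le i$, shifted by $-i$, with its copies of $\xi$ and their variables $U$, together with the $i$th extra uniform variable.

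For $n>x$, the number of $i\le n$ with $W_i>n/x$ is at most $\zeta'((0,n]\times(0,x/n))$, which has mean $x$. By Step 2 this number converges in law to $\xi(R(x,0))$, which also has mean $x$. Fatou's lemma yields $n\pk{W_1>n/x}\to x$. By \eqref{levels}, for $0<x'<x<x''$ and large $n$,
\[
\{W_i>n/x'\}\subset\{X_i>u_n(x)\}\subset\{W_i>n/x''\}.
\]
The lower tail is treated in the same way. Hence the expected number of $i\le n$ for which exactly one of $A_i(x,y)$ and $\{-y\le n/W_i\le x\}$ occurs tends to zero. Now \eqref{real} follows from Step 2.

\emph{Step 4: condition $D'$.} Let $\xi$ be square integrable and put $\kappa(a)=\E[\xi((0,a]\times[-1,1])]_2$. Then $l\kappa(1/l)$ is the expected number of ordered pairs of points in $R(1,1)$ whose times lie in a common interval $((i-1)/l,i/l]$. It tends to zero as $l\to\infty$ by dominated convergence, so $\kappa(a)=o(a)$ as $a\downarrow0$. By \eqref{second} and invariance, for intervals $I$,
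\begin{equation}\label{L2}
\E\zeta(I\times[-c,c])^2\le C|I|c\qquad\text{whenever }|I|c\le1 .
\end{equation}

Fix $a\le1$ and $\theta<1/2$, and let $Z=\zeta'((0,an]\times[-K/n,K/n])$. For large $n$, the points with $|h|\ge\theta/n$ contribute at most $\zeta((-an,an]\times[-K/n,K/n])$ to $Z$. The other points lie in bands with $n2^{-j}<2\theta$. Given $\zeta$, the count $Z_j=\zeta'((0,an]\times H_j)$ is a sum of independent Bernoulli variables, with conditional mean $\int_0^1\zeta\bigl((-ur_j,an-ur_j]\times H_j\bigr)du$. Jensen's inequality and \eqref{L2} give $\E Z_j^2\le C'n2^{-j}$ for these bands, so the sum of their $Z_j$ has $L^2$-norm $O(\sqrt\theta)$. Letting $\theta\downarrow0$ and using \eqref{second}, we obtain
\[
\limsup_{n\to\infty}\E[Z]_2\le\kappa(2aK)+16a^2K^2=o(a),\qquad a\downarrow0 .
\]
Take $K>\max(x,y)$, $a=2/k$ and $l=\lfloor n/k\rfloor$. For large $n$, stationarity gives
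\[
\E[Z]_2\ge l\sum_{j=1}^l\pk{A_1(x,y)\cap A_{j+1}(x,y)},
\]
and $D'$ follows.
\QED

A \emph{half-model} is an invariant process on $\R\times(0,\infty)$ for which the number $N(x)$ of points in $(0,1]\times(0,x]$ is a.s.\ finite. Its \emph{void function} is $V(x)=\pk{N(x)=0}$. By invariance, $N(x)$ has the same law as the number of points in $(0,x]\times(0,1]$. Korolyuk's theorem for simple stationary point processes \cite[Section 3.3]{DVJ} states that $\E N(1)=\lim_{x\downarrow0}(1-V(x))/x$. So a half-model with $V(x)=e^{-x}$ has Lebesgue mean measure.

The \emph{double} of such a half-model is the union of two independent copies, one of them reflected in the time axis. The double is a model. Taking $x_1=x_2$ and $y_1=y_2$ in \eqref{real} shows that the corresponding sequence satisfies \eqref{davis}.

The next lemma serves to correct a void function to $e^{-x}$. It uses Kakutani's rule of always splitting the longest gap at a uniform point, whose gaps are asymptotically uniform by Pyke \cite{Pyke}.

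\begin{lem}\label{lem2}
Let $g:(0,\infty)\to[0,\infty)$ be bounded and non-increasing, with $\int_0^\infty zg(z)\,dz=1$. There is a square integrable half-model with $V(x)=\int_0^\infty(z-x)_+\,g(z)\,dz$.
\end{lem}

\prooflem{lem2}
Fix $z>0$ and take a unit Poisson process on $\R\times(0,\infty)$. For a point $(t,h)$, the times of the lower points divide $\R$ into gaps. Let $\ell$ be the length of the gap containing $t$, and replace $(t,h)$ by $(t,z/\ell)$. This operation commutes with \eqref{group}.

Among the original points with time in $(0,1]$, the lowest has the largest $\ell$. For this point $\ell=1+(E_1+E_2)/E_0$, with $E_0,E_1,E_2$ iid standard exponential. Hence the new process has
\[
V(x)=\pk{\frac{E_0}{E_0+E_1+E_2}>\frac xz}=\Bigl(1-\frac xz\Bigr)_+^2 .
\]
Inserting a point can only shorten gaps. The Mecke formula, applied to pairs with the condition $\ell\ge z$ imposed only on the higher point, thus gives
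\[
\E[N(1)]_2\le2\int_0^\infty h\,\pk{E_1+E_2\ge hz}\,dh=6/z^2 .
\]
Write $g(z)=\mu((z,\infty))$ a.e., with $\mu$ a finite measure, and choose $z$ from the probability measure $\frac12z^2\mu(dz)$. The mixture has void function $\frac12\int(z-x)_+^2\,\mu(dz)$, which is the required one, and $\E[N(1)]_2\le3\mu((0,\infty))$.
\QED

The extremal process will be made of nested lattices. Nesting allows a spacing to change only by an integer factor, while \eqref{davis} will require it to have density $ze^{-z}$. The next lemma reconciles these demands using the factors $2$ and $3$. A single factor would not suffice, because the Gamma function has no zeros.

\begin{lem}\label{lem3}
Let $f(w)=\exp(2w-e^w)$. There are measurable $\lambda_2,\lambda_3\ge0$, with $\lambda_3=0$ on $(-\infty,\ln\frac56)$, such that
\begin{equation}\label{decomp}
f(w)=\int_{w-\ln2}^w\lambda_2(v)\,dv+\int_{w-\ln3}^w\lambda_3(v)\,dv,\qquad w\in\R .
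\end{equation}
\end{lem}

\prooflem{lem3}
Put $L=\ln2$ and $\omega_m=2\pi m/L$. The continuous $L$-periodic function $f^*(w)=\sum_{j\in\Z}f'(w+jL)$ has Fourier coefficients $i\omega_m\Gamma(2-i\omega_m)/L$. Define
\[
\phi(w)=\sum_{m\ne0}\frac{i\omega_m\Gamma(2-i\omega_m)}{L\,(1-3^{-i\omega_m})}\,e^{i\omega_mw}.
\]
To bound this series, let $m\ge1$ and let $j$ be the integer nearest to $m\log_23$. Then $2^j\le\sqrt2\cdot3^m$ and $|3^m-2^j|\ge1$, so
\[
|1-3^{-i\omega_m}|=2|\sin(\pi m\log_23)|\ge\frac4L\,|\ln3^m-\ln2^j|\ge\frac{4}{\sqrt2\,L\,3^m}\ge\frac4{3^m}.
\]
Moreover $9m<\omega_m<10m$, and $|\Gamma(2+i\omega)|^2=(1+\omega^2)\pi\omega/\sinh(\pi\omega)\le\omega^4e^{-\pi\omega}$ for $\omega\ge9$. The series therefore converges absolutely to a real $L$-periodic function, and
\[
\sup|\phi|\le\frac{1000}{2L}\sum_{m\ge1}m^3(3e^{-14})^m<0.01,\qquad \phi(w)-\phi(w-\ln3)=f^*(w).
\]

Let $J=[\ln\frac56,\ln\frac53)$, an interval of length $L$, and set
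\[
\lambda_3=(0.01+\phi)\mathbf 1_J,\qquad \gamma(w)=f'(w)-\lambda_3(w)+\lambda_3(w-\ln3).
\]
Then $0\le\lambda_3\le0.02$ and $\sum_{j\in\Z}\gamma(w+jL)=0$ for every $w$. With $z=e^w$ we have $f'(w)=z^2(2-z)e^{-z}$. It follows that $f'>0.08$ on $J$ and $f'<-0.08$ on $J+\ln3=[\ln\frac52,\ln5)$. Hence $\gamma\ge0$ on $(-\infty,L]$ and $\gamma\le0$ on $[L,\infty)$. Define
\[
\lambda_2(w)=\sum_{j\ge0}\gamma(w-jL)=-\sum_{j\ge1}\gamma(w+jL).
\]
The first expression is non-negative for $w\le L$ and the second for $w\ge L$. Finally,
\[
\int_{w-L}^w\lambda_2=\int_{-\infty}^w\gamma=f(w)-\int_{w-\ln3}^w\lambda_3 ,
\]
which is \eqref{decomp}.
\QED

For an integer $k\ge2$, the \emph{$k$-adic lattices} $\LL_j\supset\LL_{j+1}$, $j\in\Z$, are defined as follows. Let $\Theta$ be uniform on $[0,1]$, put $d_j=k^{j+\Theta}$, and let $\LL_0$ be a uniformly shifted copy of $d_0\Z$. Obtain the finer lattices by repeatedly dividing each gap into $k$ equal parts. Obtain the coarser ones by repeatedly keeping every $k$th point, choosing uniformly among the $k$ possibilities. Each $\LL_j$ is a uniformly shifted copy of $d_j\Z$ and determines the finer lattices. So the law of the unlabelled family is preserved by $t\mapsto at+b$. Also, $\bigcap_j\LL_j=\emptyset$ a.s.

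\prooftheo{th1}
(i) For $0<p\le1$ and integers $N\ge0$,
\begin{equation}\label{identity}
q^N=\sum_{k\ge1}p^2q^{k-1}(k-N)_+ .
\end{equation}
Take $k$ disjoint intervals of $l=\lfloor n/k\rfloor$ indices in $\{1,\ldots,n\}$. At least $(k-N_n(x,0))_+$ of them contain no exceedance of $u_n(x)$, so $\E(k-N_n(x,0))_+\le k\,\pk{M_l\le u_n(x)}$. For $0<x'<x/k$, \eqref{levels} gives $u_n(x)\le u_l(x')$ for large $n$. By \eqref{davis},
\begin{equation}\label{pigeon}
\limsup_{n\to\infty}\E(k-N_n(x,0))_+\le ke^{-x/k}.
\end{equation}
(In terms of gaps between exceedances, this is the classical comonotone bound for a sum with given margins, cf.\ \cite{MN}.) Now $\pk{M_n(\vps)\le u_n(x)}=\E(1-\cP)^{N_n(x,0)}$, and the terms in \eqref{identity} are dominated by the probabilities $kp^2q^{k-1}$. The reverse Fatou lemma gives the first bound in \eqref{bound}. The proof for minima is the same.

(ii) For $k\in\{2,3\}$ and $w\in\R$, take the $k$-adic lattices and give each time in $\LL_j\setminus\LL_{j+1}$ the height $e^w/d_j$. This is a half-model. Its points of height at most $1$ form a uniformly shifted lattice whose spacing $d$ is the least $d_j\ge e^w$. Thus $\ln d$ is uniform on $[w,w+\ln k]$.

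Choose $(k,w)$ according to $(\ln k)\lambda_k(w)\,dw$. This is a probability measure by \eqref{decomp}, since $\int f=1$. For the resulting mixture $\ln d$ has density $f$, that is, $d$ has density $ze^{-z}$. Given $d$, the number of lattice points in $(0,x]$ has mean $x/d$ and is concentrated on two consecutive integers. For every integer $l\ge1$ we get
\[
\E(l-N(x))_+=\int_0^\infty\Bigl(l-\frac xz\Bigr)_+ze^{-z}\,dz=le^{-x/l}.
\]
The case $l=1$ gives $V(x)=e^{-x}$, and \eqref{identity} gives $\E q^{N(x)}=\Psi_p(x)$. Apply Lemma \ref{lem1} to the double of this half-model.

(iii) Choose $w_0<\ln\frac56$ such that the components with $k=2$ and $w\le w_0$ have total probability $\theta\le\eta/2$. Their contribution to the density of $\ln d$ is
\[
f_0(w)=\int_{w-\ln 2}^w\lambda_2(v)\mathbf 1\{v\le w_0\}\,dv,
\]
and their contribution to $V(x)$ is $\int(z-x)_+\,g(z)\,dz$, where $g(z)=z^{-2}f_0(\ln z)$. The function $f_0$ is continuous, equals $f$ on $(-\infty,w_0]$ and is non-increasing afterwards. So $g(z)=e^{-z}$ for $z\le e^{w_0}$, and $g$ is bounded and non-increasing, with $\int zg(z)\,dz=\theta>0$.

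Replace these components by the half-model that Lemma \ref{lem2} provides for $g/\theta$. The void function is still $e^{-x}$. The other components have $d\ge e^{w_0}$, so the new half-model is square integrable. Its double can be coupled to agree with the double in (ii) with probability at least $1-2\theta$. Lemma \ref{lem1} completes the proof.
\QED

\prooftheo{th2}
(i) Fix the levels. For coin tossing with rate $p$,
\begin{equation}\label{poly}
P_n(x_1,y_1;x_2,y_2)=\sum_{k\ge0}\mu_n(k)q^k,\qquad \mu_n(k)=\pk{N_n(x_2,y_2)=k,\ N_n(x_1,y_1)=0}.
\end{equation}
Suppose that $\cL(X)$ is infinite, and let $\mu$ be a subsequential pointwise limit of $\mu_n$. Then $g(q)=\sum_k\mu(k)q^k$ agrees with
\[
g_0(q)=\exp\bigl(-(1-q)(x_2+y_2)-q(x_1+y_1)\bigr)
\]
at infinitely many points of $[0,1)$. It suffices to show that $g=g_0$. This is clear if the points accumulate in $[0,1)$. Otherwise they accumulate at $1$, and by Rolle's theorem so do the zeros of every derivative of $g-g_0$. As $g^{(j)}$ is monotone on $[0,1)$, we get $g^{(j)}(1-)=g_0^{(j)}(1)$ for all $j\ge0$. By Tonelli's theorem, for $z\ge0$,
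\[
\sum_k\mu(k)(1+z)^k=\sum_jg^{(j)}(1-)\frac{z^j}{j!}=g_0(1+z).
\]
Hence $g$ is entire and equals $g_0$.

(ii) We perturb a Poisson process locally, in the spirit of the classical non-Poisson examples of Moran \cite{Moran} and Jacod \cite{Jacod}. Take the $2$-adic lattices. For each $j$ and each gap $(b,b+d_j]$ of $\LL_j$, form the tile $(b,b+d_j]\times\{1/d_j\le|h|<2/d_j\}$. These tiles partition $\R\times(\R\setminus\{0\})$. Each is the image of $(0,1]\times\{1\le|h|<2\}$ under a map \eqref{group}, and so contains the images of the four cells
\begin{align*}
C_1&=(0,\tfrac13]\times[\tfrac53,2), & C_2&=(\tfrac23,1]\times(-2,-\tfrac53],\\
C_3&=(\tfrac13,\tfrac23]\times[1,\tfrac43), & C_4&=(\tfrac13,\tfrac23]\times[\tfrac43,\tfrac53),
\end{align*}
each of area $1/9$. We denote the images by the same letters.

Let $Q(p)=\prod_{s\in T}(p-s)$. For small $\theta>0$ there is a random vector $(n_1,\ldots,n_4)$ of non-negative integers such that, for $\varphi_1,\ldots,\varphi_4\in[0,1]$,
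\begin{equation}\label{perturb}
\E\prod_{i=1}^4(1-\varphi_i)^{n_i}=e^{-(\varphi_1+\cdots+\varphi_4)/9}+\theta\,\varphi_1\varphi_2\,Q(\varphi_3)Q(\varphi_4).
\end{equation}
Indeed, the added term changes only finitely many of the strictly positive Poisson probabilities, and does not change their sum. Independently in each tile, put $n_i$ independent uniform points in $C_i$ and a unit Poisson process in the rest of the tile. The resulting process $\xi$ is invariant.

Setting $\varphi_2=0$, or $\varphi_1=0$, in \eqref{perturb} shows that the restriction of $\xi$ to each half-plane is a unit Poisson process. So $\xi$ is a square integrable model. The sequence $X$ given by Lemma \ref{lem1} satisfies $D'$, and it satisfies \eqref{HW} whenever $x_2=0$ or $y_2=0$.

Let $\varphi$ be the function equal to $1$ on $R(x_1,y_1)$, to $p$ on $R(x_2,y_2)\setminus R(x_1,y_1)$, and to $0$ elsewhere. In each tile let $\varphi_i$ be its average over $C_i$. The limit in \eqref{real} is
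\begin{equation}\label{tiles}
\E\prod_{z\in\xi}(1-\varphi(z))=e^{-\int\varphi}\ \E\prod_{\text{tiles}}\Bigl(1+\theta e^{(\varphi_1+\cdots+\varphi_4)/9}\varphi_1\varphi_2\,Q(\varphi_3)Q(\varphi_4)\Bigr),
\end{equation}
and $e^{-\int\varphi}$ is the right-hand side of \eqref{HW}. If $\varphi_1\varphi_2\ne0$, then $R(x_2,y_2)$ meets $C_1$ and $C_2$, and hence contains $C_3$ and $C_4$. This happens for only finitely many tiles. The line $h=x_1$ meets the interior of at most one of $C_3,C_4$, so in such a tile one of $\varphi_3,\varphi_4$ belongs to $\{p,1\}$. For $p\in T$ all factors in the last product are therefore equal to $1$. Thus $T\subset\cL(X)$, and in particular \eqref{davis} holds.

For $p\notin T$ take $x_1=y_1=0$ and $x_2=y_2=8$. Now $Q(\varphi_3)Q(\varphi_4)=Q(p)^2>0$ whenever $\varphi_1\varphi_2\neq0$. This case occurs, because some tile of width in $[\frac14,\frac12)$ lies inside $R(8,8)$. So \eqref{tiles} exceeds $e^{-16p}$, which is the product of the two one-sided limits. Hence $p\notin\cI(X)$.
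\QED

\prooftheo{th3}
We use Blaschke's theorem \cite[Theorems 15.21 and 15.23]{Rudin}: the zeros $a$ of a non-zero bounded analytic function on the unit disc satisfy $\sum(1-|a|)<\infty$, and for any such family the Blaschke product converges and has exactly these zeros.

(i) By \eqref{poly}, the left-hand side of \eqref{indep} is a polynomial in $q$ bounded by $2$ on the unit disc. By Montel's theorem, every subsequence has a further subsequence converging to a bounded analytic function. The limit vanishes at $1-p$ for all $p\in\cI(X)$. If $\sum_{p\in\cI(X)}p=\infty$ it vanishes identically, and then $\cI(X)=(0,1]$.

(ii) \emph{Step 1: a smooth function with the prescribed zeros.} We use the standard device of damping a Blaschke product at its singular point, cf.\ \cite{TW}. For $|z|<1$ put
\[
b_a(z)=\frac{a-z}{1-az},\qquad B(z)=\prod_{s\in T}b_{1-s}(z),\qquad Q(z)=(1-z)^{10}B(z)=\sum_{k\ge0}c_kz^k .
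\]
For $0\le a<1$ we have $|b_a|\le1$ and $|1-az|\ge|1-z|/2$. Hence, for $j\ge1$,
\[
|b_a^{(j)}(z)|\le\frac{j!\,(1-a^2)}{|1-az|^{j+1}}\le C_j(1-a)|1-z|^{-2j}.
\]
Leibniz' rule and $\sum_{s\in T}s<\infty$ give $|B^{(j)}(z)|\le C_j'|1-z|^{-2j}$. So $Q^{(5)}$ is bounded and $c_k=O(k^{-5})$. The $c_k$ are real, and for $p\in(0,1]$ we have $Q(1-p)=0$ if and only if $p\in T$. In particular $Q(0)=0$.

\emph{Step 2: two cluster processes.} Let $\nu_+$ and $\nu_-$ be the positive and negative parts of
\[
\nu(i,j,k)=(-1)^{i+j}c_k,\qquad i,j\in\{0,1\},\ k\ge0 .
\]
A cluster of type $(i,j,k)$ at $(t,h)$ consists of the points $\bigl(t+\frac{l}{(k+1)h},h\bigr)$ with $1\le l\le k$, together with $l=0$ if $i=1$ and $l=k+1$ if $j=1$. Let $\chi_\pm$ be the union of a Poisson process of clusters, with intensity $\nu_\pm(i,j,k)\,dt\,dh$ on $h>0$, and an independent unit Poisson process on $\R\times(0,\infty)$. Both are half-models. They are square integrable because $\sum_k(k+2)^2|c_k|<\infty$.

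Let $\varphi$ be as in the previous proof, with $y_1=y_2=0$, and write $\E\prod_{z\in\chi_\pm}(1-\varphi(z))=e^{-\Lambda_\pm}$. The exponential formula for Poisson processes gives, after summation over $i$ and $j$,
\[
\Lambda_--\Lambda_+=\iint\varphi(t,h)\,\varphi(t+\tfrac1h,h)\sum_kc_k\prod_{l=1}^k\Bigl(1-\varphi\bigl(t+\tfrac l{(k+1)h},h\bigr)\Bigr)\,dt\,dh .
\]
The integrand vanishes unless $t$ and $t+1/h$ both lie in $(0,1]$, and then $\varphi$ is constant on the cluster. Heights $h\le x_1$ contribute nothing, since $Q(0)=0$. Therefore
\begin{equation}\label{diff}
\Lambda_--\Lambda_+=p^2\,Q(1-p)\int_{x_1}^{x_2}\Bigl(1-\frac1h\Bigr)_+dh .
\end{equation}
Taking $p=1$ shows that $\chi_+$ and $\chi_-$ have the same void function $V=e^{-\Lambda}$.

\emph{Step 3: correcting the void function.} A cluster of type $(i,j,k)$ at height $h$ has $m=i+j+k$ points, with spacing $\delta/h$, where $\delta=1/(k+1)$. If $m\ge1$, it has a time in $(0,1]$ for a set of $t$ of measure $1+(m-1)\min(1,\delta/h)$. Summing over the types with $m\ge1$, we find
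\[
\Lambda'(x)=1+\sum\nu_+(i,j,k)\bigl(1+(m-1)\min(1,\delta/x)\bigr),
\]
and, for almost every $x$,
\[
\Lambda''(x)=-\sum\nu_+(i,j,k)\,(m-1)\,\delta x^{-2}\,\mathbf 1\{x>\delta\}.
\]
We work with this version of $\Lambda''$. The function $-(m-1)\delta x^{-2}\mathbf 1\{x>\delta\}$ is bounded in modulus by $(k+1)^2$. It can only jump downwards, and elsewhere its derivative is at most $2(k+1)^3$. Since $\sum_k(k+1)^3|c_k|<\infty$, the functions $\Lambda'$ and $\Lambda''$ are bounded, and $d\Lambda''\le C\,dx$ as measures. Also $V(x)\le e^{-x}$. Consequently $V''=(\Lambda'^2-\Lambda'')V$ is $O(e^{-x})$ and
\[
dV''=(3\Lambda'\Lambda''-\Lambda'^3)V\,dx-V\,d\Lambda''\ge-C'e^{-x}\,dx .
\]
For small $\theta>0$, the function $g(x)=(e^{-x}-\theta V''(x))/(1-\theta)$ is thus bounded and non-increasing, and tends to zero. It satisfies
\[
\int_0^\infty(z-x)_+\,g(z)\,dz=\frac{e^{-x}-\theta V(x)}{1-\theta},\qquad x\ge0 .
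\]
Let $\xi_\pm$ be $\chi_\pm$ with probability $\theta$, and otherwise the half-model of Lemma \ref{lem2} for $g$. Both $\xi_+$ and $\xi_-$ are square integrable and have void function $e^{-x}$.

\emph{Step 4: the sequence.} Let $\xi$ be the double of $\xi_+$ or the double of $\xi_-$, with probability $1/2$ each. The sequence given by Lemma \ref{lem1} satisfies \eqref{davis} and $D'$. Let $L_\pm(x_1,x_2)$ denote $\E\{q^{N(x_2)};N(x_1)=0\}$ for $\xi_\pm$, so that $L_+-L_-=\theta(e^{-\Lambda_+}-e^{-\Lambda_-})$. By \eqref{real}, the left-hand side of \eqref{indep} converges to
\[
\tfrac14\,(L_+-L_-)(x_1,x_2)\,(L_+-L_-)(y_1,y_2).
\]
By \eqref{diff}, this vanishes at all levels if $p\in T$. If $p\notin T$, it is strictly positive for $x_1=y_1=0$ and $x_2=y_2=2$, a choice that involves only $M_n(\vps)$ and $m_n(\vps)$.
\QED

\end{document}
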